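# StockPredict: Optimal Investment in Predictions for Scheduling in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an M/G/1 queue in which predicting a job's size takes server time. We determine the least achievable mean response time as the load tends to one, over all policies, including those that use the state of the queue to decide when to predict.

For sizes with bounded mean residual life and any finite collection of noisy or multi-stage predictors, the scaled optimum converges to the value of a Brownian control problem. Predictions lower this value if and only if an inequality about a single job holds. For exact predictions in the M/M/1 queue, the threshold is a prediction time of $1/e$ mean job sizes. For a natural class of one-bit predictors we solve the problem, and an explicit policy, StockPredict, is optimal up to an additive constant. For heavy-tailed Weibull, lognormal and finite-variance Pareto sizes with an exact predictor, we find the exact asymptotics of the optimum. There it suffices to predict the jobs that reach a given age.

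## 1 Introduction

Learned estimates of job sizes let a scheduler imitate Shortest Remaining Processing Time (SRPT), but computing them uses capacity that could have served jobs. Shahout and Mitzenmacher [1] modeled this tradeoff and derived response time formulas for several policies, including SkipPredict and DelayPredict. Their method does not cover policies that look at the queue before buying a prediction, and such policies are listed as an open problem in [1, 2]. Behind that problem lies a more basic one:

> *Among all policies, when is a prediction worth its server time, how much can it save, and at what moments should it be bought?*

Consider the M/M/1 queue with mean size 1 and load $1-\varepsilon$. Without predictions, the mean response time is $1/\varepsilon$. Suppose a size can be learned exactly in time $c$. Stability allows predictions for only an $O(\varepsilon)$ fraction of jobs, which may seem too few to matter. However, the queue changes on the time scale $1/\varepsilon^2$. In that time the server can afford order $1/\varepsilon$ predictions, which is the order of the queue length. It can therefore replace much of its backlog with a smaller number of long jobs. We show that the optimum is asymptotic to $g(c)/\varepsilon$, where

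$$g(c)<1\iff c<1/e,\qquad g(c)\sim 1/\ln(1/c)\quad\text{as }c\to0 .$$

### 1.1 Contributions and Roadmap

- Section 3 defines a model that allows arbitrary predictors, used in any order and at any job age.
- Section 4 identifies the heavy-traffic optimum for light-tailed sizes (Theorem 1). It also gives a necessary and sufficient condition for predictions to lower it (Theorem 2).
- Section 5 solves the one-bit case. StockPredict is within $O(1)$ of an optimum of order $1/\varepsilon$ (Theorem 3).
- Section 6 shows that predicting each job with a fixed probability loses order $1/\varepsilon$ in that case.
- Section 7 gives exact asymptotics for heavy tails and for vanishing prediction times (Theorems 4 and 5).

## 2 Related Work

Scheduling with free predictions was analyzed in [4, 5, 6]. The server time cost model and the idea of predicting only jobs that reach a given age come from [1].

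The closest recent work is by Liu, Lykouris, Shen and Wierman [3]. Their Sparse Predict and Demote policy queries a vanishing fraction of jobs and demotes the long ones. For lognormal or lighter tails, it is within a constant factor of SRPT when the prediction time decays as a power of $\varepsilon$, even under bounded multiplicative errors. We treat fixed prediction times, for which SRPT is generally out of reach, and we obtain exact constants. We also show that their power decay is necessary for exponential and heavy-tailed Weibull sizes.

Sun, Argon and Ziya [7] study a server that may triage customers of two hidden types, and show that the optimal policy has a switching curve. StockPredict has this form. Our additions are the curve itself, the optimal value and an additive guarantee. Levi, Magnanti and Shaposhnik [8] study testing for a fixed batch of jobs, and Anselmi and Doncel [9] study it in load balancing. Optional predictions make each job a bandit superprocess, for which index policies are not optimal in general (see [10]). Our condition for predictions to pay has the form of Weitzman's reservation value [11].

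Brownian control problems and discrete-review policies are due to Harrison [12, 13]. Budhiraja and Ghosh [14] prove convergence of discounted values for a family of networks with finitely many classes. We need long-run averages and general information states. Section 5 uses the smooth-fit method [15]. Heavy-traffic asymptotics for SRPT and for the blind Foreground-Background policy appear in [16, 17]. Counting jobs through truncated workloads, as in Appendix B, follows Scully, Grosof and Harchol-Balter [18].

## 3 Model

Jobs arrive at an initially empty queue as a Poisson process of rate $\lambda=1-\varepsilon$. They carry i.i.d. hidden data in a standard Borel space. The data include the size $S$, with
$$\mathbb E S=1,\qquad s=\mathbb E[S^2]/2<\infty .$$
A job's *age* is the service it has received. We write
$$\bar F(x)=\mathbb P(S>x),\qquad H(x)=\mathbb E(S-x)^+,\qquad m(x)=H(x)/\bar F(x).$$

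There are finitely many predictors. A *call* to a predictor occupies the server without interruption for a positive time that depends only on the predictor. It returns a signal determined by the job's hidden data and history, and does not change the job's age. Each predictor may be called at most once per job, and its availability may depend on the job's age and earlier signals. Let $c$ be the shortest call time and $\bar c$ the sum of the call times.

A *policy* knows the distributions and may use everything observed so far. It may randomize, preempt service and idle. Its *cost* is
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E N(u)\,du,$$
where $N$ is the number of jobs present. By Little's law, the cost of a regenerative policy is $\lambda$ times its mean response time. We write OPT for the infimum of the cost, BLIND for the infimum over policies that make no calls, and SRPT for the optimal cost when sizes are known for free. Unless stated otherwise, limits are as $\varepsilon\to0$. The letter $C$ denotes constants independent of $\varepsilon$.

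We use one standard fact throughout. Given the observed history, the jobs' hidden data are independent, and each has its prior law conditioned on that job's own observations.

**Lemma 1.** *For any policy of finite cost, there are times $t_n\to\infty$ at which $\mathbb EN(t_n)$ is bounded. The expected number of calls by time $t_n$ is at most $\varepsilon t_n/c+o(t_n)$.*

*Proof.* The first claim is immediate. For every $x$, the remaining service $W(t)$ satisfies $\mathbb EW(t)\le x\,\mathbb EN(t)+t\,\mathbb E[S;S>x]$. Hence $\mathbb EW(t_n)=o(t_n)$. The expected time spent on calls by time $t$ is at most $t-\lambda t+\mathbb EW(t)$. ∎

## 4 The Optimum via Brownian Analysis

In this section we assume $m:=\sup_x m(x)<\infty$. Since $-H'/H=1/m(x)$ almost everywhere,
$$\mathbb E[(S-a-x)^+\mid S>a]\le m e^{-x/m}.\tag{1}$$
In particular, residual sizes have all moments bounded uniformly in $a$, and second moment at most $2m^2$.

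### 4.1 The Brownian Problem

Let $X$ be a Brownian motion with drift $-1$ and variance $2s$. Define the reflection map by
$$\Gamma f(t)=f(t)-\min\{0,\inf_{u\le t}f(u)\}.$$
Then $\Gamma f$ is the least nonnegative function obtained by adding a nonnegative nondecreasing function to $f$. The map $\Gamma$ is convex, and 2-Lipschitz in the supremum norm. For $\theta>-1$, the mean of the reflection of $X(t)-\theta t$ increases to $s/(1+\theta)$.

**Definition 1.** A *plan* handles at most one job. At a time of its choice, it selects an age $a$, *fetches* an independent job conditioned on $S>a$, and calls a predictor on it. From then on it may serve the job and make further calls. These operations take no Brownian time. Decisions may depend on the past of $X$, the job's observed history and private randomness.

A *control* is a plan together with a mass $\mu\in[0,\infty)$. It determines
$$\begin{aligned}
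G(t)&=\mu\,\mathbb P(\text{fetched by }t\mid X), & Q(t)&=\mu\,\mathbb P(\text{fetched and unfinished at }t\mid X),\\
K(t)&=\mu\,\mathbb E[\text{call time used by }t\mid X], & U(t)&=\mu\,\mathbb E[\text{remaining size at }t\mid X],
\end{aligned}$$
where the remaining size is zero before the fetch. Put
$$A=K-U,\qquad Z=\Gamma(X+A),\qquad q=Q+Z/m,\qquad J_T=\mathbb E\int_0^Tq(t)\,dt .$$
Let $J_T^*$ be the infimum of $J_T$ over controls.

Here $Z$ represents the work in unpredicted jobs, which can be held at $m$ units per job. Setting a predicted job aside removes its work from $Z$, and calls add to $Z$.

**Lemma 2.** *Every control satisfies $\mathbb E[\int_t^{t+u}q\mid X|_{[0,t]}]\ge J_u^*$. Consequently*
$$g:=\lim_{T\to\infty}J_T^*/T=\sup_TJ_T^*/T\le s/m .$$

*Proof.* After a fetch, the job's call time minus its remaining size never decreases. Deleting the fetches made by time $t$ therefore lowers $Q$ and lowers the increments of $A$ after $t$. Restarting the reflection from zero lowers $Z$ further. Given $X|_{[0,t]}$, what remains is a control driven by $X(t+\cdot)-X(t)$. This proves the inequality, so $J^*$ is superadditive and Fekete's lemma applies. Taking $\mu=0$ gives $g\le s/m$. ∎

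**Theorem 1.** *For every size distribution with $m<\infty$ and every collection of predictors, $\varepsilon\,\mathrm{OPT}\to g$.*

The proof is in Appendix A. It also converts near-optimal controls into near-optimal policies.

### 4.2 When Predictions Pay

**Definition 2.** A *test* takes one job at some age $a$, conditioned on $S>a$, and calls a predictor on it. It then serves the job and makes further calls adaptively until it chooses to stop. Let $d$ be its expected call time, $p$ the probability that the job is left unfinished, and $w$ the expected remaining size. Define
$$R=\max\Big\{m,\ \sup_{\text{tests with }p>0}\frac{w-d}{p}\Big\}.$$

**Theorem 2.** *We have $\varepsilon\,\mathrm{BLIND}\to s/m$, and $g<s/m$ if and only if some test has $w-d>mp$. Always $g\ge s/R$. A test with $w-d>mp$ gives*
$$g\le s\Big(\sqrt{k(1/m-1/M)}+\sqrt{(1-k)/M}\Big)^2<\frac sm,\qquad M=\frac wp,\quad k=\frac dw .\tag{2}$$

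*Proof.* Fix a control and times $u<t$. Fetches made by time $u$ contribute nonnegatively to $A(t)-A(u)$. Given $X$, the later fetches, followed up to time $t$, form a mixture of tests. Hence $A(t)-A(u)\ge-RQ(t)$, and likewise $A(t)\ge -RQ(t)$. It follows that $Z+RQ\ge\Gamma X$. Thus $q\ge\Gamma X/R$ and $g\ge s/R$.

Apply this bound to a single predictor with $c\ge m$, for which $R=m$. With Theorem 1 it gives the lower bound on BLIND. The matching policy is that of Appendix A.3 with $\mu=0$.

Now take a test with $w-d>mp$, so that $M>m$. For $0<x<1/k$, let $Z^\circ$ and $W^\circ$ be the reflections of $X(t)-(1-k)xt$ and $X(t)+kxt$. By monotonicity of reflection, $xt-(W^\circ-Z^\circ)(t)$ is nondecreasing and lies in $[0,xt]$.

Use mass $xT/w$ and draw a label uniformly from $[0,xT]$. Run the test when $xt$ reaches the label. Complete the job when $xt-(W^\circ-Z^\circ)(t)$ reaches it. Then $U=W^\circ-Z^\circ$, $Q=U/M$ and $K(t)=kxt$. The process $Z^\circ-X-A=W^\circ-X-K$ is nondecreasing, so $Z\le Z^\circ$. Therefore
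$$g\le s\left[\frac{1/m-1/M}{1+(1-k)x}+\frac{1/M}{1-kx}\right].\tag{3}$$
At $x=0$ the bracket equals $1/m$, and its derivative is $1/M-(1-k)/m<0$. Its minimum is thus attained at a positive $x$, and minimizing gives (2). ∎

**Corollary 1.**

1. *If $c\ge m/e$, then $\mathrm{OPT}\sim\mathrm{BLIND}$, however accurate the predictors are.*
2. *An exact predictor available at every age lowers the limit if and only if $c<\sup_a\mathbb E[(S-a-m)^+\mid S>a]$.*
3. *For exponential sizes this threshold is $1/e$, and $g\sim1/\ln(1/c)$ as $c\to0$.*

*Proof.* A test starting at age $a$ has $d\ge c$ and $w-xp\le\mathbb E[(S-a-x)^+\mid S>a]$ for every $x\geq0$. With an exact predictor, both bounds are attained by stopping if $S-a>x$ and completing the job otherwise. Taking $x=m$ and using (1) gives the threshold claims.

For exponential sizes, $s=m=1$. Taking $x=\ln(1/c)$ gives $R\le\ln(1/c)$ for small $c$. The test with $x=(1-\delta)\ln(1/c)$ has $M=x+1$ and $k=c^\delta/M$. Then (2) gives $g\le(1+o(1))/M$, and we let $\delta\to0$. ∎

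## 5 StockPredict

We now consider a single predictor, available at age 0, that labels a job *short* or *long*. Let $p=\mathbb P(\text{long})$ and $M=\mathbb E[S\mid\text{long}]$. We assume that, at every age, the expected remaining size is at most 1 for an unlabeled or short job and at most $M$ for a long job.

This holds for exponential sizes whenever $\mathbb P(\text{long}\mid S=x)$ is nondecreasing and log-concave. Indeed, long jobs then have a log-concave density, and short jobs have residual sizes stochastically smaller than an exponential. The perfect, exponential and uniform one-bit predictors of [1] all qualify.

By Theorem 2, the predictor pays exactly when $c<p(M-1)$, which we now assume. Put
$$k=\frac c{pM},\qquad\beta=1-k,\qquad R=\beta M,\qquad D=R-1>0,\qquad\eta=\frac\varepsilon s .$$

### 5.1 The Policy

**Lemma 3.** *There is a unique solution on $[0,\infty)$ of*
$$v'(b)=-De^{-b}+\frac{\beta D}{k}(1-e^{-b})\frac{v(b)}{1+v(b)},\qquad0<v(b)\le De^{-b}.\tag{4}$$

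*Proof.* Solve backward from $v_n(n)=0$. The right side is negative at $v=0$, so $v_n>0$ on $[0,n)$. Then $v_n'\ge-De^{-b}$, so $v_n\le De^{-b}$. The $v_n$ increase with $n$ to a solution. The right side of (4) is nondecreasing in $v$, so the gap between two solutions cannot shrink as $b$ grows. Both tend to zero, so they coincide. ∎

Define the increasing function
$$\Phi(z)=\frac Dk\int_0^z\frac{1-e^{-b}}{1+v(b)}\,db .$$

**Definition 3.** *StockPredict* never preempts, and it keeps a stock of parked long jobs. When the server is free, with $i$ unlabeled jobs and $l$ parked jobs, it acts as follows.

- **Predict.** If $i\ge1$ and $\eta Ml<\Phi(\eta i)$, call the predictor on an unlabeled job. Park the job if it is long, and complete it otherwise.
- **Serve.** If $i\ge1$ and $\eta Ml\ge\Phi(\eta i)$, complete an unlabeled job.
- **Release.** If $i=0$ and $l\geq 1$, complete a parked job.
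- **Idle.** If the system is empty, wait for an arrival.

So the policy buys predictions exactly when its stock of long work is below a target set by the unlabeled backlog.

**Theorem 3.** *Both OPT and the cost of StockPredict equal*
$$\frac{s\,(1+v(0))}{R\,\varepsilon}+O(1).$$

### 5.2 A Potential Function

Let $\gamma=(1+v(0))/\beta$ and $\ell(z,y)=Mz+y$.

**Lemma 4.** *There is a function $V$ on $[0,\infty)^2$ with Lipschitz gradient, such that $V$ and $\nabla V$ vanish at the origin, $V_{zz}$ is continuous and uniformly Lipschitz in $z$, and:*

- *(a) $V_{zz}-V_z+\ell\ge\gamma$, with equality exactly when $y\ge\Phi(z)$;*
- *(b) $V_y\ge\beta V_z$, with equality exactly when $y\le\Phi(z)$;*
- *(c) $V_z\ge V_y\ge z+y$, and $V_z=V_y$ when $z=0$.*

*In particular, $(z+y)^2/2\le V\le C(z+y)^2$ and $|\nabla V|^2\le CV$.*

*Proof.* Put
$$\psi(b)=\frac{De^{-b}-v(b)}\beta\ge0,\qquad\pi(b)=\frac Dk(b-1+e^{-b}).$$
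By (4), $\psi'=-v\Phi'$ and $\pi'=(1+v)\Phi'$. Hence $\pi+\psi=\Phi+\psi(0)$. Also $M-\psi(0)=\gamma$.

*The region $y\ge\Phi(z)$.* Let $b=\Phi^{-1}(y)\ge z$ and define
$$V=\int_0^y\pi(\Phi^{-1}(x))\,dx+\pi(b)z+\tfrac12Mz^2-\psi(b)(e^z-1-z).$$
With $\pi,\psi,v$ evaluated at $b$,
$$V_z=\pi+Mz-\psi(e^z-1),\qquad V_y=\pi+z+v(e^z-1).$$
Substitution gives
$$\begin{aligned}
V_{zz}-V_z&=\gamma-\ell,\\
V_y-\beta V_z&=D\big(e^{z-b}-1-(z-b)\big),\\
V_z-V_y&=(M-1)z-(\psi+v)(e^z-1).
\end{aligned}$$
The first two lines give (a) and (b). Since $\pi\ge\Phi$, we have $V_y\ge z+y$. The third line is concave in $z$, vanishes at $z=0$, and equals $(k/\beta)V_y\ge0$ at $z=b$. This gives (c).

*The region $y<\Phi(z)$.* Define $b<z$ by $b+\beta\Phi(b)=z+\beta y$, and set $V(z,y)=V(b,\Phi(b))$. On the curve $y=\Phi(z)$, the second line above gives $V_y=\beta V_z$ and $V_{zy}=\beta V_{zz}$. The chain rule then shows that $V_z$, $V_y$ and $V_{zz}$ take the same values at $(z,y)$ as at $(b,\Phi(b))$. Moreover,
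$$\ell(z,y)-\ell(b,\Phi(b))=D(\Phi(b)-y)>0,\qquad b+\Phi(b)\ge z+y .$$
So (a)–(c) hold here too.

*Regularity.* The functions $v,\psi,|v'|,|\psi'|$ are at most $Ce^{-b}$, and $\Phi'(b)\ge(1-e^{-b})/C$. In the first region,
$$V_{zz}=M-\psi e^z,\quad V_{zy}=1+ve^z,\quad V_{yy}=1+v+\frac{v'(e^z-1)}{\Phi'},\quad V_{zzz}=-\psi e^z .$$
All four are bounded because $z\le b$. In the second region, $V$ is a function of $z+\beta y$ whose second derivative $M-\psi(b)e^b$ is bounded and Lipschitz. ∎

### 5.3 Proof of Theorem 3

**Lower bound.** Take any policy of finite cost. Let $y$ be $\eta$ times the true remaining size of the jobs labeled long. Let $z$ be $\eta$ times all other remaining work, including the rest of any call in progress. For this accounting, a label takes effect when its call starts. The assumption on remaining sizes gives
$$\mathbb E\,\ell(z,y)\le\eta M(\mathbb EN+C).\tag{5}$$

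To avoid a moment assumption on the policy, we use $f=L\ln(1+V/L)$ with $L\ge1$, which grows at most linearly. Since $|\nabla V|^2\le CV$, it has the Lipschitz properties of Lemma 4 uniformly in $L$. It also satisfies $f_z\ge f_y\ge\beta f_z\ge0$. With $\theta=(1+V/L)^{-1}$,
$$f_{zz}-f_z\ge\theta(\gamma-\ell)-C(1-\theta)=\gamma-\ell+(1-\theta)(\ell-\gamma-C)\ge\gamma-\ell-C'/L .$$
The last step holds because $V$ is bounded on $\{\ell\le\gamma+C\}$.

The server decreases $f$ at rate at most $\eta f_z$. Arrivals increase it at mean rate $\lambda\eta f_z+\eta^2sf_{zz}+O(\eta^3)$. Their combined drift is at least $\eta^2s(f_{zz}-f_z)-C\eta^3$.

The start of a call moves the state by $\eta(c-S1_{\rm long},\,S1_{\rm long})$. Expand $f$ about the state with the called job removed, which is conditionally independent of that job's data. The expected jump is at least
$$\eta pM(f_y-\beta f_z)-C\eta^2\ge-C\eta^2 .$$

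Now average up to the times $t_n$ of Lemma 1. Calls have rate $O(\eta)$, and $\mathbb Ef$ is bounded at these times by (5). So the limiting average of $\mathbb E\ell$ is at least $\gamma-C\eta-C'/L$. Letting $L\to\infty$ and using (5), the cost is at least $\gamma/(\eta M)-C$. This is the claimed value.

**Upper bound.** Observe StockPredict at its decision epochs, now with $(z,y)=(\eta i,\eta Ml)$. This is a Markov chain whose increments have $j$th moments $O(\eta^j)$, and it can reach the origin from every state. Let $\tau$ be the mean duration of the current step. The mean increments are as follows.

| Step | $\tau$ | Mean increment of $(z,y)/\eta$ |
|---|---|---|
| Serve | $1$ | $(-\varepsilon,\ 0)$ |
| Predict | $1+c-pM$ | $(-\beta pM-\varepsilon\tau,\ pM)$ |
| Release | $M$ | $(M-\varepsilon\tau,\ -M)$ |
| Idle | $1/\lambda$ | $(1,\ 0)$ |

In a serve step, the increment of $i$ has second moment $2s+O(\varepsilon)$. Equality in (a) gives $\mathbb E\Delta V=\eta^2s(\gamma-\ell)+O(\eta^3)$. In the other steps, the equalities in (b) and (c), and $\nabla V(0,0)=0$, give $\mathbb E\Delta V\le C\eta^2$.

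Let $\xi=z+\frac{1+\beta}2y$, which is comparable to $\ell$. For small $\varepsilon$, its mean increment is at least $\eta/C$ in every step other than a serve step, where it is $-\eta\varepsilon$. Put $\tilde V=V-C_0\varepsilon\xi^2$, and note that $-\Delta(\xi^2)\le-2\xi\Delta\xi$. For a large constant $C_0$ and small $\varepsilon$, we get $\tilde V\ge0$ and
$$\mathbb E\Delta\tilde V\le\eta^2s\big[\gamma+C\varepsilon+C\,1_{\text{not serve}}-(1-C\varepsilon)\tau\ell\big].\tag{6}$$
By the Foster–Lyapunov criterion, the chain is positive recurrent and $\ell$ has finite stationary mean. The bracket in (6) has nonnegative stationary mean.

The stationary mean increments of $z+y$ and of $y$ are zero. These two facts give
$$c\,\mathbb P(\text{predict})+\mathbb P(\text{idle})=O(\varepsilon),\qquad\mathbb P(\text{release})=p\,\mathbb P(\text{predict}).$$
Hence $\mathbb E\tau=1+O(\varepsilon)$, and (6) gives $\mathbb E[\tau\ell]\le\gamma+O(\varepsilon)$. The cost is
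$$\frac{\mathbb E[\tau(i+l)]+O(1)}{\mathbb E\tau}\le\frac\gamma{\eta M}+O(1).\qquad∎$$

## 6 Baselines

We remain in the setting of Section 5. Never predicting costs $(s+o(1))/\varepsilon$, and predicting every job is unstable for small $\varepsilon$. An intermediate option, suggested in [1, 2], is a *coin-flip policy*. It marks arrivals independently with a probability that may depend on $\varepsilon$, and calls the predictor on exactly the marked jobs. We allow it to order calls and service in any way.

**Proposition 1.** *Every coin-flip policy costs at least $(g_0-o(1))/\varepsilon$, where*
$$g_0=s\Big(\sqrt{k(1-1/M)}+\sqrt{\beta/M}\Big)^2>g .$$
*Moreover, $(s-g)/(s-g_0)\to2$ as $c\uparrow p(M-1)$.*

So near the threshold, looking at the queue at least doubles the benefit of predictions.

*Proof.* Write the marking probability as $x\varepsilon/(\lambda pM)$. Finite cost requires $x<1/k$. Let $W$ be all remaining work, including pending calls. Let $Z$ be $W$ minus the remaining sizes of the marked jobs whose label is or will be long.

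Each job contributes at most 1 in conditional mean to $(1-1/M)Z+W/M$. For a job awaiting its label, this is the inequality $c+1-pM+p\le1$. The processes $Z$ and $W$ dominate M/G/1 workloads with loads $1-\varepsilon(1+\beta x)$ and $1-\varepsilon(1-kx)$. By the Pollaczek–Khinchine formula, the scaled cost is at least $1-o(1)$ times the right side of (3) with $m=1$. The minimum of that expression is $g_0$.

To prove strictness, take the minimizing $x>0$ and rescale $X$ to have $s=1$. Let $z$ and $z+y$ be the stationary reflections of $X(t)-\beta xt$ and $X(t)+kxt$. Apply Itô's formula to $V(z,y)$. The reflection terms vanish by Lemma 4, leaving
$$M(g_0-g)/s=\mathbb E\big[(V_{zz}-V_z+\ell-\gamma)+x(V_y-\beta V_z)\big].$$
This is zero only if $y=\Phi(z)$ at all times. That is impossible, since $y$ has finite variation and $\Phi(z)$ has positive quadratic variation.

Finally, let $D\to0$. Integrating (4) once gives $v(b)=De^{-b}(1+O(D))$. Integrating again gives $D-v(0)\sim\beta D^2/(2k)$. Hence $1-g/s=(D-v(0))/R\sim\beta D^2/(2k)$, whereas
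$$1-g_0/s=\Big(\sqrt{\beta(1-1/M)}-\sqrt{k/M}\Big)^2\sim\beta D^2/(4k).\qquad∎$$

## 7 What if sizes are heavy-tailed, or predictions are very cheap?

When old jobs have expected remaining size much larger than $c$, a few calls can uncover a great deal of work. In the cases below, the scheduler then does not need to look at the queue. Throughout this section there is one exact predictor, available at every age. Define $a$ and $b$ by
$$\bar F(a)=\varepsilon/c,\qquad H(b)=\varepsilon .$$

**Theorem 4.** *Suppose that one of the following holds.*

- *(i) The time $c$ is fixed, the hazard rate is eventually nonincreasing, $m(x)\to\infty$, and $m'(x)\ln m(x)=O(1)$.*
- *(ii) We have $c=\varepsilon^\nu$ with $0<\nu<1$, and sizes are Weibull with shape $\kappa\le1$.*

*Then*
$$\mathrm{OPT}\sim\frac s{\varepsilon(b-a)},\qquad\mathrm{SRPT}\sim\frac s{\varepsilon b}.$$
*In case (i), also $\mathrm{BLIND}\sim s/(\varepsilon\,m(b))$.*

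**Theorem 5.** *If $c$ is fixed and $\bar F(x)\sim Cx^{-\alpha}$ with $\alpha>2$, then $\mathrm{OPT}\sim\mathrm{SRPT}$.*

The proofs are in Appendix B. In both theorems the optimum is attained asymptotically by predicting exactly the jobs that reach a suitable age, the mechanism of DelayPredict [1] and of [3]. The formulas for SRPT and BLIND are included for comparison (compare [16, 17]).

Since $\int_a^bdx/m(x)=\ln(m(a)/c)$, Theorem 4 has the following consequences.

- **Weibull, shape $\kappa<1$, fixed $c$.** Here $\mathrm{BLIND}/\mathrm{OPT}\sim(1/\kappa-1)\ln\ln(1/\varepsilon)$. Free predictions would gain a factor of $\kappa\ln(1/\varepsilon)$.
- **Lognormal, log-variance $\sigma^2$, fixed $c$.** Here $m(x)\sim\sigma^2x/\ln x$, so $b/a\to e^{\sigma^2}$ and $\mathrm{OPT}/\mathrm{SRPT}\to1/(1-e^{-\sigma^2})$.
- **Case (ii).** Here $\mathrm{OPT}/\mathrm{SRPT}\to1/(1-(1-\nu)^{1/\kappa})$, which is $1/\nu$ for exponential sizes. OPT is nondecreasing in $c$, since a policy may idle. So if $c$ decays more slowly than every power of $\varepsilon$, no policy stays within a constant factor of SRPT.

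## 8 Conclusion

In heavy traffic, the right use of costly predictions depends on the tail of the size distribution. For light tails, a one-job inequality decides whether predictions are worth buying. When they are, the optimal one-bit rule compares a stock of long jobs with the backlog. For the heavy tails considered here, exact predictions of any fixed duration are worth buying, and age alone can trigger them.

For general predictors, $g$ is characterized by a control problem and we have no closed form. Noisy predictors under heavy tails and exact optimality at a fixed load are not covered. Fixed external prices, the other cost model of [1], add only $O(1)$ to the cost and so do not affect these results.

## Appendix A. Proof of Theorem 1

We scale time by $\varepsilon^2$, and we scale work and job counts by $\varepsilon$. Let $X^\varepsilon$ be arriving work minus elapsed time, in this scaling.

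Divide a fixed horizon into *windows* of scaled length $h$. The window increments of $X^\varepsilon$ are i.i.d., and they converge in law and in second moment to those of $X$. A randomized quantile coupling in each window therefore makes them converge in $L^2$. Put
$$\omega=\sup_{|t-u|\le3h}|X^\varepsilon(t)-X(u)|.$$
Doob's inequality with fourth moments bounds the oscillation within windows, and gives
$$\lim_{h\to0}\limsup_{\varepsilon\to0}\mathbb E\,\omega^2=0.\tag{7}$$

### A.1 Lower Bound

Fix $T$ and a policy of finite cost. Cut time into blocks of scaled length $T$. Consider one block, with time measured from its start, and let $n$ be the number of jobs whose first call begins in it. We turn the policy's behavior in the block into a control.

*Resampling.* At the $j$th such first call, say at age $a$, replace the job's hidden data with a fresh draw conditioned on $S>a$. Generate the draw from the $j$th entry of an independent sequence of uniform variables. This does not change the law of the observed system. We continue to define $X^\varepsilon$ from the original sizes.

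Let $\Delta$ be $\varepsilon$ times the running sum of new size minus original size. Its terms are martingale differences with bounded conditional variance, so $\mathbb E\sup|\Delta|\le C\varepsilon\sqrt{\mathbb En}$.

Let $A^\varepsilon$ be the scaled sum of call time minus remaining size over the resampled jobs, with each call charged at its start. Let $Q^\varepsilon$ be the scaled number of these jobs that are unfinished. Let $Z^\varepsilon$ be the scaled work in jobs that have had no call.

The process $Z^\varepsilon$ gains arrivals and loses a job's original remaining size at its first call. It receives no service while the server works on resampled jobs. Hence
$$Z^\varepsilon\ge\Gamma(X^\varepsilon+A^\varepsilon+\Delta)-2\varepsilon\bar c,\qquad\varepsilon\,\mathbb EN\ge\mathbb E[Q^\varepsilon+Z^\varepsilon/m].\tag{8}$$

*The control.* Let $n_0$ be a deterministic bound on $n$, which exists because $c>0$. Use mass $\varepsilon n_0$ and the following plan. It picks $j$ uniformly from $\{1,\dots,n_0\}$ and simulates the queue, using its own fetched job as the $j$th resampled job. It generates each window's arrivals from the increment of $X$ through the coupling. All other inputs, including the history before the block, are private randomness.

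At Brownian time $t+h$, the plan does to its job what the queue does at time $t$. The delay makes the plan nonanticipating. For this control,
$$A(t+h)=\mathbb E[A^\varepsilon(t)\mid X],\qquad Q(t+h)=\mathbb E[Q^\varepsilon(t)\mid X].$$
Jensen's inequality for $\Gamma$, its Lipschitz property and (8) give
$$J_T^*\le\varepsilon^3\,\mathbb E\int_{\rm block}N\,dt+\frac{2T}m\big(\mathbb E\omega+C\varepsilon\sqrt{\mathbb En}+\varepsilon\bar c\big),$$
where the integral is in unscaled time.

Average over the blocks preceding the times of Lemma 1. The average of $\mathbb En$ is at most $CT/\varepsilon$, so by concavity the middle error term averages to $O(\sqrt\varepsilon)$. These bounds are uniform over policies. Letting $\varepsilon\to0$, then $h\to0$, then $T\to\infty$ gives $\liminf\varepsilon\,\mathrm{OPT}\ge g$. ∎

### A.2 Controls That End Cheaply

**Lemma 5.** *For every $\delta>0$ there are a horizon $t$ and a control with*
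$$J_t\le(g+\delta)t,\qquad\mathbb E\big[(1+q(t))(Z(t)+U(t))\big]\le\delta t .$$

*Proof.* In this proof, limits are as $T\to\infty$. Take a control with $J_{3T}\le J_{3T}^*+1$, and pick $t\in[T,2T]$ with $\mathbb Eq(t)\le C$. Choose $r\ge m$ with $me^{-r/m}\le c$, and set
$$Y=Z+\mu\,\mathbb E[\min(\text{remaining size},r)\mid X]\le rq .$$
Then
$$Y-X=(Z-X-A)+\big(K-\mu\,\mathbb E[(\text{remaining size}-r)^+\mid X]\big).$$
Both terms are nondecreasing. For the second, each fetch adds at least $c$ of call time, and by (1) it adds at most $c$ of expected excess over $r$.

Put $L=\lfloor\min(Y(t),T)\rfloor$. Given $X|_{[0,t]}$, the mean of $Y(t+u)$ is at least $Y(t)-u$. So the expected cost on $[t,t+L]$ is at least $\mathbb EL^2/(2r)$. By Lemma 2, the expected cost after $t+L$ is at least $g\,\mathbb E(3T-t-L)-o(T)$. Since $\mathbb EL\le C$ and $J_{3T}\le3gT+1$,
$$J_t+\mathbb EL^2/(2r)\le gt+o(T).$$
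Also $J_t\ge J_t^*=gt-o(T)$. Writing $Y=Y(t)$, we conclude that
$$J_t=gt+o(T),\qquad\mathbb E\min(Y,T)^2=o(T),\qquad\mathbb P(Y>T)=o(1/T).$$

At time $t$, give the plan's job up to $r$ more units of service. Afterward $Z\le Y$ and $Q\le Y/r$, and Cauchy–Schwarz gives $U\le\sqrt{2m^2GQ}$. Since $cG\le K\le Z+U-X(t)$, it follows that $G(t)\le C(Y+|X(t)|)$. Thus $G(t)\le C_1T$ on the event
$$\mathcal E=\{Y\le T,\ \sup\nolimits_{[0,t]}|X|\le3T\}.$$

Now cancel any fetch at a time $u$ with $G(u)>C_1T$. This is allowed because $G$ is adapted to $X$, and it changes nothing on $\mathcal E$. Off $\mathcal E$, both the running cost and the terminal product are at most $C(T+\sup|X|)^2$. They therefore contribute $o(T)$ in expectation.

On $\mathcal E$, the terminal product is at most $C(1+Y)(Y+\sqrt{TY})$. Its expectation on $\mathcal E$ is $o(T)$ by Cauchy–Schwarz, using $\mathbb EY\le C$ and $\mathbb E\min(Y,T)^2=o(T)$. Taking $T$ large completes the proof. ∎

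### A.3 Upper Bound

Fix an age $a^*$ with $m(a^*)$ close to $m$. Then fix $\delta$ and a control from Lemma 5, and call its horizon $T$. We may assume that it fetches only at ages with $\bar F(a)\ge p_0$ for some $p_0>0$. Indeed, by dominated convergence, cancelling the other fetches changes both bounds arbitrarily little as $p_0\to0$. Let $h=T/n$.

*The policy.* It runs in cycles that start empty. A cycle has windows $0,\dots,n+1$ followed by a draining period.

Arrivals in the first $2\mu/(p_0\varepsilon)$ unscaled time units of a window are *reserve* jobs. All others are *ordinary*. Ordinary jobs are in class 1 until age $a^*$ and in class 2 afterward. Class 1 has preemptive priority over class 2, and each class is served in arrival order.

The policy constructs $X$ from the net input of the ordinary part of each window, using the quantile coupling and independent Brownian bridges. The omitted net input has scaled size $O(\sqrt\varepsilon)$ in $L^2$, so (7) still holds. This $X$ is independent of the reserve jobs.

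The policy runs $\lfloor\mu/\varepsilon\rfloor$ copies of the plan with independent private randomness. At the start of window $j+1$, it holds a *review* that advances every copy to Brownian time $jh$:

1. Copies that already hold a job perform their operations.
2. Copies that need a job take reserve jobs, in order of copy index. Each serves successive reserve jobs until one survives to the required age, and then performs its operations on that job.
3. Unused reserve jobs, including those of window 0, are completed.

This work has top priority and is done in order. Jobs held by copies receive no other service.

A review *fails* if the reserve runs out, or if an ordinary job from a window before $j$ is still present, so that $X|_{[0,jh]}$ is not yet known. After a failure the copies do nothing more. In the draining period, all arrivals are ordinary, no calls are made, and leftover held or reserve jobs get lowest priority. The server then works until the system is empty.

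*Failures are rare.* The reserve suffices with probability tending to one, by the law of large numbers. Call the ordinary work plus the outstanding review work the *pool*. The server is busy exactly when the pool is nonempty, so the scaled pool equals $\Gamma(X^\varepsilon+A^\varepsilon)$. Here $A^\varepsilon$ is the scaled sum over copies of call time minus remaining size. It is updated at the start of the review for step 1, and on arrival of the copy's job for step 2. By (1) and Doob's inequality, the suprema of the scaled pool and the scaled held work have bounded moments of every order.

Suppose an ordinary job stays for a whole window. The server then spends that window on the initial pool, on review work, and on the class 1 work of new arrivals. The first two are of order $1/\varepsilon$ in probability. The third has load at most $\mathbb E\min(S,a^*)<1$. The window has length $h/\varepsilon^2$, so this event has probability tending to zero.

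*Cost during the windows.* Couple the system with the one in which reviews never fail. Given $X$, the copies are i.i.d. So after the review in window $j+1$, the scaled number of held jobs, their scaled work, and $A^\varepsilon$ are within $o(1)$ in probability of $Q(jh)$, $U(jh)$ and $A(jh)$.

During a review, $A^\varepsilon$ first increases in step 1. In step 2 it follows partial sums of conditionally i.i.d. terms, which are asymptotically linear in the copy index. It therefore stays above $\min\{A((j-1)h),A(jh)\}-o(1)$, where $A(-h)=0$. Consequently, for the rest of window $j+1$, the scaled pool is at most $Z(jh)+2\omega+o(1)$ in probability.

Review work and the class 1 backlog are cleared in vanishing scaled time. At any fixed time inside a window, the scaled class 1 work and the scaled number of unprocessed reserve jobs therefore tend to zero. In each class, all jobs but one are waiting at the entry age of that class. Hence
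$$\mathbb EN_1\le1+C\,\mathbb E[\text{class 1 work}],\qquad\mathbb EN_2\le1+\mathbb E[\text{pool}]/m(a^*).$$
The moment bounds give uniform integrability. Let $\varepsilon\to0$ and then $h\to0$. The Riemann sums of $q$ converge, because $q$ has one-sided limits everywhere. Thus $\varepsilon^3\,\mathbb E\int N\,dt$ over the windows has upper limit at most $(m/m(a^*))J_T$.

*Cost of draining.* Let $W_0$ and $Z_0$ be the total and ordinary work when draining starts. Given these, the period has mean length $W_0/\varepsilon$. Dynkin's formula for the square of the ordinary workload bounds the expected integral of that workload by $(Z_0^2+2sW_0/\varepsilon)/(2\varepsilon)$.

Given the observed history, the number of ordinary jobs is at most $2$ plus $C$ times their expected work. The number of other jobs only decreases. In the same limits, the scaled draining cost is therefore at most
$$C\,\mathbb E[(1+q(T))(Z(T)+U(T))]\le C\delta T,$$
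where $C$ depends only on $a^*$ and the size distribution.

Cycles are i.i.d. and have scaled length at least $T$. The renewal-reward theorem gives
$$\limsup\varepsilon\,\mathrm{OPT}\le\frac m{m(a^*)}(g+\delta)+C\delta .$$
Let $\delta\to0$ and then $m(a^*)\to m$. ∎

## Appendix B. Proofs for Section 7

The upper bounds use preemptive priority classes, each served in arrival order, in which jobs only move down. Suppose the first $j$ classes, including calls, have load $1-\Delta_j$, and a vanishing fraction of jobs receives a call. By the Pollaczek–Khinchine formula, their mean work is at most
$$c+(s+o(1))/\Delta_j.\tag{9}$$
The term $c$ accounts for a call that cannot be interrupted. If each waiting job in class $j$ has conditional mean work at least $w_j$ in that class, the class holds on average at most $1+(9)/w_j$ jobs.

### B.1 Proof of Theorem 4

Put $m_0=m(a)$, $\Lambda=m_0/c\to\infty$ and $r=b-a$. Define $x(u)$ by $H(x(u))=\varepsilon\Lambda^u$. Then $x(1)=a$, $x(0)=b$ and $x'(u)=-m(x(u))\ln\Lambda$.

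In case (i), the derivative of $\ln m(x(u))$ is $-m'(x(u))\ln\Lambda$. This is bounded as long as $m(x(u))\ge\sqrt{m_0}$. By continuation from $u=1$, the function $x(u)$ is defined on $[-1,2]$, and $m(x(u))\asymp m_0$ there. In case (ii), $m(x(u))\asymp m_0$ on $[-1,1]$ by direct calculation.

In both cases $r\asymp m_0\ln\Lambda$, $|x'(u)|\asymp r$ and $\varepsilon r\to0$. Fix a small $\delta>0$.

*Upper bound.* In case (i), class 1 serves jobs until age $x(2)$. Class 2 continues to age $L=x(1-\delta)$, calls the predictor, and completes the job if $S\le x(\delta)$. The other jobs move to class 3. The load of calls is $\lambda c\bar F(L)=O(\varepsilon\Lambda^{-\delta})=o(\varepsilon)$. We can therefore use the following lower bounds.

| Class | $\Delta_j$ | $w_j$ |
|---|---|---|
| 1 | $\lambda\varepsilon\Lambda^2$ | $1-o(1)$ |
| 2 | $\lambda\varepsilon\Lambda^\delta$ | $m_0/C$ |
| 3 | $(1-o(1))\varepsilon$ | $x(\delta)-L=(1-O(\delta))r$ |

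The first two classes hold $o(1/(\varepsilon r))$ jobs. The third holds at most $(1+O(\delta))s/(\varepsilon r)$.

In case (ii), merge classes 1 and 2. The merged class holds $O(1/(\varepsilon\Lambda^\delta))$ jobs. This is $o(1/(\varepsilon r))$, because $r$ is polylogarithmic in $1/\varepsilon$.

*Lower bound.* Let $B=x(-\delta)$ and $r'=B-a=(1+O(\delta))r$. Give each job the cap $B$, and lower it to $\min(B,x+r')$ if the job receives a call at age $x$. Let
$$Y=\sum_{\rm jobs}\big(\min(S,\text{cap})-\text{age}\big)^+ .$$
A called job contributes at most $r'$. An uncalled job contributes $O(m_0)\le r'$ in conditional mean. Thus $\mathbb EY\le r'\,\mathbb EN$.

The caps remove work at arrivals at mean rate at most $H(B)=\varepsilon\Lambda^{-\delta}$. A call at age $x\ge a$ removes nothing. A call at age $x<a$ removes expected work at most
$$\frac{H(x+r')}{\bar F(x)}\le C\,\frac{H(a+r')}{\bar F(a)}=Cc\Lambda^{-\delta}.$$
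To justify the inequality, suppose the hazard rate is nonincreasing beyond $x_0$. For $x\ge x_0$, the left side is nondecreasing in $x$. For $x<x_0$, use $H(r')\le CH(x_0+r')$.

By Lemma 1, the total removal rate is $O(\varepsilon\Lambda^{-\delta})=o(\varepsilon)$. Now $Y(t)$ is at least the largest net input over intervals $[t-u,t]$ with $u\le T/\varepsilon^2$, minus the work removed during $[t-T/\varepsilon^2,t]$. Average up to the times of Lemma 1. Donsker's theorem and Fatou's lemma give
$$\liminf\varepsilon r'\,\mathrm{OPT}\ge\mathbb E\sup_{u\le T}X(u).$$
The right side tends to $s$ as $T\to\infty$. Letting $\delta\to0$ proves the formula for OPT.

*The two benchmarks.* Keep every cap at $B$. Then $Y\le BN$ for any policy, and in case (i) $\mathbb EY\le m(B)\,\mathbb EN$ for blind policies. The same argument gives both lower bounds.

For the upper bound on SRPT, send jobs with $S>x(\delta)$ to class 3 on arrival. For BLIND, send each job to class 3 when it reaches age $x(\delta)$. The estimates for the earlier classes keep their order. Finally, $x(\pm\delta)=(1+O(\delta))b$, and in case (i) $m(x(\pm\delta))=(1+O(\delta))m(b)$. ∎

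### B.2 Proof of Theorem 5

Here $b\asymp\varepsilon^{-1/(\alpha-1)}$ and $\mathbb E[S;S>bu]\sim\alpha\varepsilon u^{1-\alpha}$. Put
$$I=\int_0^\infty\frac{du}{u^2(1+\alpha u^{1-\alpha})}<\infty .$$

*Lower bound.* Let $W_r$ be the remaining work of jobs with original size at most $r$. A job's remaining size is at most its size, so $N\ge\int_0^\infty W_r\,r^{-2}\,dr$. Even when sizes are known, the long-run mean of $W_r$ is at least
$$\frac{\lambda\,\mathbb E[S^2;S\le r]}{2(\varepsilon+\lambda\,\mathbb E[S;S>r])}.$$
Substituting $r=bu$ and applying Fatou's lemma gives
$$\mathrm{OPT}\ge\mathrm{SRPT}\ge(1-o(1))\frac{sI}{\varepsilon b}.$$

*Upper bound.* Let $L$ be a power of two of order $\varepsilon^{-2/(2\alpha-1)}$. Then $\bar F(L)=o(\varepsilon)$ and $L=o(b)$. Use age classes with endpoints $1,2,4,\dots,L$. The last of them also calls the predictor at age $L$ and completes the jobs with $S\le2L$.

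By (9), the class ending at age $x$ holds $O(1+1/(xH(2x)))=O(x^{\alpha-2})$ jobs. Together, the age classes hold $O(L^{\alpha-2})=o(1/(\varepsilon b))$.

Assign the other jobs to lower classes according to $S-L$. Use geometric intervals of ratio $1+\delta$ from $L$ to $1/\varepsilon$, followed by one final class. The final class holds $O(1)$ jobs on average, and there are $O(\ln(1/\varepsilon))$ jobs at the heads of classes.

Let $\hat W_r$ be the work of the waiting jobs in the geometric classes with $S-L\le r$. Each such job contributes exactly 1 to $\int_L^\infty\hat W_r\,r^{-2}\,dr$. By (9),
$$\mathbb E\hat W_r\le c+\frac{s+o(1)}{(1-o(1))\varepsilon+\lambda\,\mathbb E[S-L;\ S-L>(1+\delta)r]} .$$
Substitute $(1+\delta)r=bu$. After multiplication by $\varepsilon b$, the term $c$ contributes $o(1)$, and the remaining integrand is at most $C\min(1,u^{\alpha-1})/u^2$. Dominated convergence gives $\limsup\varepsilon b\,\mathrm{OPT}\le(1+\delta)sI$. Letting $\delta\to0$ completes the proof. ∎
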